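# Constraint Optimization with Hard Constraints on Compact Domains, and a Dichotomy for the Viterbi Semiring

Claude

*Autonomous unpublished manuscript*

## Abstract

Pavan, Meel, Vinodchandran and Bhattacharyya introduced the problem of maximizing the value of a propositional formula over a semiring, and showed that it is hard over the Viterbi semiring. We ask which types of constraints make it hard. The classification theorems of constraint satisfaction do not apply, because the variables range over a continuum. Moreover, the semiring value 0 acts as a hard constraint.

Our main theorem concerns any set of lower semicontinuous cost functions with values in $[0,\infty]$ on a compact Hausdorff domain. Consider the basic linear programming relaxation, with finitely supported distributions on the values that occur in feasible assignments. Either this relaxation is exact on every instance, or the optimum is NP-hard to approximate within some constant additive error per constraint. Hardness holds even when the feasible values are known in advance. This carries the central structural result of Kolmogorov, Krokhin and Rolínek from finite to compact domains.

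We deduce that for every finite set of formulas in negation normal form and finite rational tables, the optimal Viterbi value of a conjunction of $m$ such constraints is either computable exactly in polynomial time, or NP-hard to approximate within $\rho^m$ for some $\rho<1$. For clauses we list the tractable cases.

## 1 Introduction

When a formula is evaluated in a semiring, its value records more than truth. Over the Viterbi semiring $\mathbb V=([0,1],\max,\cdot,0,1)$ the value is a confidence score. Such semantics are used in database provenance [GKT07, GT17] and in probabilistic constraint satisfaction [BMR97].

Pavan, Meel, Vinodchandran and Bhattacharyya [PMVB23] studied two problems over $\mathbb V$. The problem $\mathsf{optConfVal}$ asks for the largest confidence of a formula, and $\mathsf{optConf}$ asks for an interpretation attaining it. They placed both in $\mathrm{FP}^{\mathrm{NP}}$, proved hardness for $\mathrm{FP}^{\mathrm{NP}[\log]}$, and bounded the approximability of $k$-CNF formulas.

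For Boolean satisfiability, Schaefer [Sch78] determined which fixed sets of constraint types are hard. In this work we do the same for confidence maximization. After taking negative logarithms, the problem becomes a valued constraint satisfaction problem with an infinite domain and with infinite costs. We therefore study arbitrary compact domains and allow arbitrary closed hard constraints.

Finite domains are well understood. For finite costs, Thapper and Živný [TZ16] proved that the basic linear program (LP) is exact or the problem is NP-hard. With hard constraints this fails, as linear equations show. Kolmogorov, Krokhin and Rolínek [KKR17], using a hardness theorem of Kozik and Ochremiak [KO15], found the right statement: unless the problem is NP-hard, the LP is exact once values occurring in no feasible assignment are removed. Bulatov [Bul17] and Zhuk [Zhu20] then classified feasibility.

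Over unrestricted infinite domains there is no dichotomy unless P = NP [BG08]. Bodirsky, Mamino and Viola [BMV22] gave a sufficient condition for tractability of piecewise linear homogeneous costs. Kallaugher et al. [KPTWY24] classified product-state optimization for two-qubit interactions with signed weights, which is a problem with finite costs on a sphere. We know of no earlier classification of this kind for general compact domains with hard constraints.

### 1.1 Our Results

1. For lower semicontinuous costs in $[0,\infty]$ on a compact Hausdorff domain, either the LP on feasible values is exact, or the optimum is NP-hard to approximate. The hard instances are trivially feasible (Theorem 3.1).

2. For every finite set of formulas and rational tables, $\mathsf{optConfVal}$ is in FP or is NP-hard to approximate within $\rho^m$ for some $\rho<1$ (Theorem 4.1).

3. For formulas alone, the LP is exact if and only if every instance with a symmetry of order two has an optimal interpretation invariant under it (Theorem 4.3). For clauses this leaves two trivial cases and the case of implications with unit clauses (Theorem 4.4).

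4. For formulas alone, an exact LP gives a $(1-\varepsilon)^m$-approximation algorithm for $\mathsf{optConf}$, for every fixed $\varepsilon>0$ (Theorem 5.1).

5. For lower semicontinuous piecewise linear homogeneous costs on $[0,1]$, with pinned variables allowed, optimization is NP-hard or polynomial-time equivalent to feasibility (Theorem 6.1).

**Remark 1.** On an infinite domain, exactness of the LP is a structural statement. It yields an algorithm when one can list polynomially many feasible values that include a nearly optimal assignment. We do this in Sections 4 and 6, and claim no algorithm for general compact domains.

*Organization.* Section 2 fixes definitions. Section 3 proves the main theorem. Sections 4 and 5 treat confidence maximization, Section 6 treats piecewise linear costs, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Optimization Problems

Let $D$ be a nonempty compact Hausdorff space. A *language* $\Gamma$ is a set of lower semicontinuous functions $f:D^r\to[0,\infty]$ of arities $r\ge1$. Lower semicontinuity means that every set $\{f\le c\}$ is closed. Such a function attains its minimum on every nonempty compact set.

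An *instance* $I$ is a list of $m$ constraints $f_j(v_{j,1},\dots,v_{j,r_j})$ with $f_j\in\Gamma$. Variables and constraints may repeat. Let $V$ be the set of variables that occur. The cost of $x\in D^V$ is
$$I(x)=\sum_{j=1}^m f_j\big(x(v_{j,1}),\dots,x(v_{j,r_j})\big),$$
and $\mathrm{OPT}(I)=\min_x I(x)$. An assignment is *feasible* if its cost is finite. We write $D_v(I)$ for the set of values that $v$ takes in feasible assignments.

For a formula $\varphi$ in negation normal form and an interpretation $\pi$ of its variables in $[0,1]$, the confidence $\mathsf{Conf}(\varphi,\pi)$ is computed by reading $\neg x$ as $1-x$, disjunction as maximum, and conjunction as product. A *table* is a function $[0,1]^r\to[0,1]\cap\mathbb Q$ that vanishes outside a finite set of rational points. Tables can fix a confidence score, force a variable to be Boolean, or express a probabilistic constraint on a finite domain.

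A set of formulas and tables becomes a language on $[0,1]$ by taking $-\ln$ of each member. An instance is then a conjunction, its confidence is the product of the values of its constraints, and $\mathsf{optConfVal}(I)=e^{-\mathrm{OPT}(I)}$. A *$\rho^m$-approximation* is a number between $\rho^m\,\mathsf{optConfVal}(I)$ and $\mathsf{optConfVal}(I)$, or an interpretation with such a confidence.

### 2.2 The Relaxation

**Definition 2.1.** A *$q$-fold solution* of $I$ gives each variable $v$ a multiset of $q$ elements of $D_v(I)$. It gives each constraint $q$ tuples, whose $\ell$-th entries form the multiset of the constraint's $\ell$-th variable. Its cost is the sum, over constraints, of the average of $f_j$ on these tuples.

Let $\mathrm{LP}_q(I)$ be the infimum of these costs, with $\inf\emptyset=\infty$, and let $\mathrm{LP}(I)=\inf_q\mathrm{LP}_q(I)$. Always $\mathrm{LP}_q(I)\le \mathrm{LP}_1(I)=\mathrm{OPT}(I)$. The language is *exact* if $\mathrm{LP}(I)=\mathrm{OPT}(I)$ for every instance.

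Given finite sets $A_v\subseteq D_v(I)$, the *basic LP* on these sets chooses a distribution on each $A_v$. For each constraint it chooses a distribution on tuples of finite cost with these marginals. It minimizes the total expected cost.

**Proposition 2.2.** *If $\Gamma$ is exact, the value of this LP lies between $\mathrm{OPT}(I)$ and the minimum of $I$ on $\prod_v A_v$.*

*Proof.* Point masses give the upper bound. If the LP is feasible, it has a rational optimal vertex. Clearing denominators turns that vertex into a $q$-fold solution, which gives the lower bound. ∎

We use three known results.

**Theorem 2.3 ([GL18]).** *For every integer $t\ge2$ there is $\delta>0$ such that it is NP-hard to distinguish the following kinds of 4-uniform hypergraphs, with repeated edges allowed:*

- *those having a 2-coloring with no monochromatic edge;*
- *those in which every $t$-coloring makes at least a $\delta$ fraction of the edges monochromatic.*

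This follows from the main theorem of [GL18] with $Q=k=2$. Its soundness says that a vertex set of measure $\varepsilon$ induces at least an $\varepsilon^{O(1)}$ fraction of the edges, and we apply it to a largest color class. Edge weights can be rounded up to multiplicities at the price of halving $\delta$.

**Theorem 2.4 ([Ell58]).** *A nonempty compact Hausdorff semigroup in which $p\mapsto pp'$ is continuous for every $p'$ contains an idempotent.*

**Theorem 2.5 ([Bul17, Zhu20]).** *For every finite set of relations on a finite domain, the constraint satisfaction problem is in P or is NP-complete.*

Theorem 2.5 is needed only for tables, in Section 4.

## 3 Computational Complexity over Compact Domains

**Theorem 3.1.** *Let $\Gamma$ be a set of lower semicontinuous functions with values in $[0,\infty]$ on a compact Hausdorff domain. Suppose an instance $I$, with variable set $V$, has $\mathrm{LP}(I)<\mathrm{OPT}(I)$. Then:*

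1. *Some instance has $\mathrm{LP}_2<\mathrm{OPT}$.*
2. *There are rationals $c<s$ such that it is NP-hard to distinguish $\mathrm{OPT}(J)\le cm$ from $\mathrm{OPT}(J)\ge sm$. Here $J$ has $m$ constraints and uses only functions occurring in $I$.*

*Item 2 holds for instances $J$ on variable sets $U\times V$ such that $D_{(u,v)}(J)=D_v(I)$, and such that $(u,v)\mapsto y(v)$ is feasible for every feasible assignment $y$ of $I$.*

**An Illustrative Example.** The formula $x\wedge y\wedge(\neg x\vee\neg y)$ appears in [PMVB23]. Its optimal confidence $1/4$ is attained at $(1,\frac12)$ and at $(\frac12,1)$. The formula is symmetric in $x$ and $y$, but its optimal interpretations are not.

Merging the two variables gives $z\wedge z\wedge(\neg z\vee\neg z)$, whose optimum is $\max z^2(1-z)=4/27$. The two asymmetric optima form a 2-fold solution of the merged instance, of cost $\ln4<\ln(27/4)$. By Theorem 3.1, one such example certifies hardness.

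*Proof Idea:* We first pass to a language in which constant assignments are feasible. There we show that any gap yields a symmetric binary function whose minimum lies off the diagonal. These two steps adapt the plan of [KKR17].

On a finite domain one would now isolate two values and reduce from Max-Cut. In a continuum we instead shrink the set of minimizers to a minimal symmetric set. Minimality gives this set a pseudometric with an antipodal map. Triangles of maximum perimeter then behave like not-all-equal constraints, and compactness turns any assignment into a coloring with boundedly many colors.

### 3.1 Reduction to Reflexive Languages

**Definition 3.2.** A language is *reflexive* if there is a nonempty subset $F$ of its domain such that every cost function is infinite outside $F^r$, and is finite at $(z,\dots,z)$ for all $z\in F$.

In a reflexive language $D_v=F$ for every variable of every instance. So the restriction to $D_v$ in Definition 2.1 holds automatically whenever the cost is finite.

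Let $I$ be as in Theorem 3.1. It has a $q$-fold solution, so it is feasible. Let $F\subseteq D^V$ be its set of feasible assignments. For a positive integer $\lambda$, let $\Gamma'$ be the language on the compact domain $D^V$ consisting of the functions
$$f'_j(y_1,\dots,y_{r_j})=\lambda f_j\big(y_1(v_{j,1}),\dots,y_{r_j}(v_{j,r_j})\big)+\sum_{\ell}I(y_\ell),$$
one for each constraint of $I$.

**Claim 3.3.** *The language $\Gamma'$ is reflexive, and for large $\lambda$ it is not exact.*

*Proof.* Reflexivity with respect to $F$ is immediate. Let $I'$ be $I$ with each $f_j$ replaced by $f'_j$. An assignment $(y_v)_{v\in V}$ of $I'$ costs at least $\lambda$ times the cost of $v\mapsto y_v(v)$ in $I$. Hence $\mathrm{OPT}(I')\ge\lambda\,\mathrm{OPT}(I)$.

Take a $q$-fold solution of $I$ of cost $c_0<\mathrm{OPT}(I)$. Replace each value $a$ of a variable $v$ by a fixed feasible assignment giving $v$ the value $a$. This yields a $q$-fold solution of $I'$ of cost $\lambda c_0+c_1$, where $c_1$ is finite and independent of $\lambda$. ∎

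Fix such a $\lambda$. An instance $J'$ of $\Gamma'$ on variables $U$ *unfolds* to an instance $J$ of $\Gamma$ on $U\times V$ with the same cost function, by writing out the definition of each $f'_j$.

Each block $\{u\}\times V$ carries a copy of $I$, and assigning the same $y\in F$ to all blocks is feasible. So $J$ has the form stated at the end of Theorem 3.1. In particular, a 2-fold solution of $J'$ is a 2-fold solution of $J$ of the same cost.

For the rest of Section 3, *language* and *domain* refer to $\Gamma'$, and we write $D$ for its domain.

### 3.2 From $q$-fold Gaps to Broken Symmetry

For any index set $S$, a *gadget* on $D^S$ is a function
$$G(x)=\alpha\min_w I_0(x,w)+\beta .$$
Here $\alpha$ is a positive rational, $\beta$ is real, and $I_0$ is an instance on finitely many coordinates in $S$ and auxiliary variables $w$.

Gadgets are lower semicontinuous and bounded below. They are closed under sums, positive rational multiples, adding constants, substituting variables, and minimizing over variables. By reflexivity, every gadget is finite on constant tuples from $F$.

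**Observation 3.4.** *Suppose $\mathrm{LP}_p=\mathrm{OPT}$ on all instances. Let $\Phi$ be a finite sum of gadgets, viewed as an instance whose constraints are these gadgets. Then every $p$-fold solution of $\Phi$ with entries in $F$ costs at least $\min\Phi$.*

Indeed, suppose the cost is finite. Extend each of the $p$ tuples of each gadget by optimal auxiliary values. After rescaling and shifting, this is a $p$-fold solution of an ordinary instance.

The leave-one-out construction in the next proof comes from [KTZ15, KKR17]. We use a penalty argument in place of their finite graphs of operations.

**Claim 3.5.** *Some instance has $\mathrm{LP}_2<\mathrm{OPT}$. Moreover, there are a gadget $k\ge0$ on $D^2$ and points $a,b\in F$ such that*
$$k(z,z')=k(z',z)\ \text{ for all } z,z',\qquad k(a,b)=0,\qquad \gamma:=\min_z k(z,z)>0 .$$

*Proof.* Let $q\ge2$ be least such that some instance $I_1$ has a $q$-fold solution of cost below $\mathrm{OPT}(I_1)$. Enumerate the multiset of each variable $v$, and create a variable $(v,i)$ for its $i$-th element. The tuples of constraint $j$ are then described by permutations $\tau_{j,\ell}$ of $\{1,\dots,q\}$. Form the instance
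$$L=\sum_j\sum_{i=1}^q f_j\big((v_{j,1},\tau_{j,1}i),\dots,(v_{j,r_j},\tau_{j,r_j}i)\big),$$
where the $f_j$ are now the constraints of $I_1$. Then $\min L<q\,\mathrm{OPT}(I_1)$.

Merge copies of the same variable for as long as this leaves the minimum unchanged. Merging all copies of all variables would raise the minimum to $q\,\mathrm{OPT}(I_1)$. So two copies remain unmerged, say $(v,1)$ and $(v,2)$.

Let $\Lambda\ge0$ be the cost function of the merged instance minus its minimum, and put
$$k(z,z')=\min\{\Lambda(x):x(v,1)=z,\ x(v,2)=z'\}.$$
Then $k$ vanishes at some $(a,b)\in F^2$. Also $\gamma>0$, because no further merge preserves the minimum.

If $q=2$, exchanging the two copies of every variable preserves $\Lambda$. Hence $k$ is symmetric and we are done.

Suppose $q\ge3$. Let $\tau$ be the transposition $(1\,2)$, and put
$$w_i(x)=k\big(x(v,i),x(v,\tau i)\big).$$
Then $w_1\le\Lambda$, and $w_i\ge\gamma$ for $i\ge3$. If $\Lambda(x)<\infty$, all entries of $x$ lie in $F$, so $w_i(x)<\infty$ for every $i\ne2$.

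Given $x$ with $\Lambda(x)<\infty$, we construct a $(q-1)$-fold solution.

- The variable $(u,i)$ gets the multiset $\{x(u,i'):i'\ne i\}$. Merged variables get the same multiset, since they omit equal values.
- The constraint $(j,i)$ of $L$ gets the tuples that $x$ assigns to the constraints $(j,i')$ with $i'\ne i$.
- The term $w_i$ gets the pairs $(x(v,i'),x(v,\tau i'))$ with $i'\ne i$.

In this solution $\Lambda$ costs $\Lambda(x)$, and $w_i$ costs the average of $w_{i'}(x)$ over $i'\ne i$. By the minimality of $q$, Observation 3.4 applies. So for all rationals $\beta_i\ge0$, omitting terms with $\beta_i=0$,
$$\min\Big(\Lambda+\sum_i\beta_iw_i\Big)\le\Lambda(x)+\sum_i\frac{\beta_i}{q-1}\sum_{i'\ne i}w_{i'}(x).\tag{1}$$

First apply (1) at a zero of $\Lambda$, with only $\beta_2$ nonzero. The right side does not involve $w_2$, so it is below $\gamma$ when $\beta_2$ is small. Hence there is an $x'$ with $\Lambda(x')<\gamma$ at which all $w_i$ are finite.

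Next take $\beta_1=\eta$, $\beta_3=3\eta$, and $\beta_i=2\eta$ otherwise. Choose the rational $\eta>0$ so that $\Lambda+\sum_i\beta_iw_i$ is below $\gamma$ at $x'$, and let $x$ minimize this function. All $w_i(x)$ are finite, and
$$w_1(x)\le\Lambda(x)<\gamma\le w_3(x).$$

Now apply (1) at this minimizer. Since $\sum_i\beta_i=2q\eta$, it rearranges to $\sum_i(\beta_i-2\eta)w_i(x)\le0$. This says $w_3(x)\le w_1(x)$, a contradiction. ∎

### 3.3 Definable Sets and Constants

We will pass to sets of minimizers infinitely often, but the final reduction must use one finite gadget. The following notion allows this. It is modeled on peak sets of uniform algebras [Gam69].

**Definition 3.6.** Let $S$ be any index set. A closed set $R\subseteq D^S$ is *definable* if, for every closed $K$ disjoint from $R$ and every $\varepsilon>0$, there is a gadget $G\ge0$ with $G\le\varepsilon$ on $R$ and $G\ge1$ on $K$.

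**Claim 3.7.** *The set $D^S$ is definable, and definable sets are closed under:*

1. *arbitrary intersections;*
2. *substitution, $R\mapsto\{x\in D^{S'}:x\circ\theta\in R\}$, for any map $\theta:S\to S'$;*
3. *projection to a subset of the coordinates;*
4. *passing from $R$ to the minimizers on $R$ of a gadget $H$, when $\min_RH$ is finite.*

*Proof.* For $D^S$, take $G=0$.

(1) By compactness, $K$ misses a finite intersection $R_1\cap\dots\cap R_n$. By normality, $K$ is a union of closed sets $K_i$ with $K_i\cap R_i=\emptyset$. Add the gadgets for $(R_i,K_i,\varepsilon/n)$.

(2) The image of $K$ under $x\mapsto x\circ\theta$ is compact and misses $R$. Substitute variables in a gadget for this image.

(3) The preimage of $K$ is closed and misses $R$. Minimize a gadget for it over the discarded coordinates.

(4) Shift $H$ so that $\min_RH=0$, and let $K$ miss the set of minimizers. Then $H$ is bounded away from zero on the compact set $K\cap R$. After scaling, $H>1$ there. The set
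$$K'=\{x\in K:H(x)\le1\}\cup\{x:H(x)\le-\varepsilon\}$$
is closed and misses $R$.

Choose a positive integer $M$ with $H\ge1-M$ everywhere, and a gadget $G$ for $(R,K',\varepsilon/M)$. Then $H+\varepsilon+MG$ is nonnegative, is at least 1 on $K$, and is at most $2\varepsilon$ on the minimizers. ∎

We next find a set of values that may be used as constants. It plays the role of the core in [TZ16].

View maps $D\to D$ as points of the product space $D^D$. Let $E$ be the smallest definable subset of $D^D$ containing the identity. For a definable $R\subseteq D^S$ and $x\in R$, the set $\{p:p\circ x\in R\}$ is definable by substitution and contains the identity. Therefore
$$p\circ x\in R\qquad\text{for all }p\in E\text{ and }x\in R.\tag{2}$$

By compactness and Zorn's lemma, $E$ contains a minimal nonempty definable set $P$. By (2), $P$ is closed under composition, and $p\mapsto p\circ p'$ is continuous in the product topology. Theorem 2.4 gives $e\in P$ with $e\circ e=e$. Put $C=e(D)$, so that $e(c)=c$ for all $c\in C$.

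**Definition 3.8.** A set $X\subseteq D^S$ is *$C$-definable* if $X=\{x:(e,x)\in R\}$ for some definable $R\subseteq P\times D^S$. A *$C$-gadget* is a gadget with some variables replaced by elements of $C$. A *$C$-function* is a function $x\mapsto\min_{w\in Z}H(x,w)$, where $H$ is a $C$-gadget and $Z$ is nonempty and $C$-definable.

Definable sets are $C$-definable. Claim 3.7 shows that $C$-definable sets are closed under intersections, substitutions and projections, and hence under products. Consequently $C$-functions are closed under sums. They are also closed under replacing variables by other variables or by elements of $C$.

**Claim 3.9.** *Let $X\subseteq D^S$ be nonempty and $C$-definable.*

1. *$X$ contains a point of $C^S$.*
2. *If a $C$-function has a finite minimum on $X$, its minimizers on $X$ form a $C$-definable set. In particular, the minimum is attained in $X\cap C^S$.*

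*Proof.* Let $R$ be as in Definition 3.8.

(1) If $(e,x)\in R$, then (2) gives $(e\circ e,e\circ x)\in R$. Thus $e\circ x\in X$.

(2) Consider a $C$-gadget first. Each constant $c\in C$ is the $c$-th coordinate of $e$. So the $C$-gadget has the form $H(e,\cdot)$ for a gadget $H$ on $D^D\times D^S$.

The set $R'$ of minimizers of $H$ on $R$ is nonempty and definable. Its projection to $D^D$ is a nonempty definable subset of $P$, so it equals $P$ and contains $e$. Hence $\{x:(e,x)\in R'\}$ is exactly the set of minimizers of $H(e,\cdot)$ on $X$.

For a general $C$-function, apply this on $X\times Z$ and project. ∎

### 3.4 A Not-All-Equal Relation

Let $\Omega=D^2$. For $x=(x_1,x_2)\in\Omega$, write $\bar x=(x_2,x_1)$.

**Claim 3.10.** *There are a definable set $Q\subseteq\Omega^4$ and a point $o\in\Omega$ with $o\neq\bar o$ such that $Q$ contains every nonconstant tuple in $\{o,\bar o\}^4$ and contains no tuple $(x,x,x,x)$.*

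*Proof.* Take $k,a,b,\gamma$ from Claim 3.5. Choose a rational $\eta>0$ with $\eta\,(k(a,a)+k(b,b))<\gamma$. The minimizers of
$$k(x_1,x_2)+\eta\big(k(x_1,x_1)+k(x_2,x_2)\big)$$
form a nonempty definable set closed under $x\mapsto\bar x$. By compactness and Zorn's lemma, it contains a minimal nonempty $C$-definable set $X$ closed under this map. Every $x\in X$ satisfies
$$k(x_1,x_2)<\gamma\le k(x_i,x_i)<\infty\qquad(i=1,2).\tag{3}$$

Let $Y=X\cap C^2$, and fix $o\in Y$. Minimality has the following consequence:

$(*)$ For every $C$-function $u$ on $\Omega$, the sum $u(x)+u(\bar x)$ is constant on $X$.

Indeed, unless the sum is infinite throughout $X$, its minimizers form a nonempty $C$-definable subset of $X$ closed under $x\mapsto\bar x$.

*An odd pairing.* Put $h(x,y)=k(x_1,y_1)+k(x_2,y_2)$. The sum
$$h(x,y)+h(\bar x,y)=\sum_{i,j}k(x_i,y_j)$$
is symmetric in $x$ and $y$. For each fixed $y\in Y$ it is independent of $x\in X$, by $(*)$. So it is a constant $2\kappa$ on $Y\times Y$, and (3) shows that $\kappa$ is finite.

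On $Y\times Y$ the function $B=h-\kappa$ is therefore bounded, and
$$B(\bar x,y)=B(x,\bar y)=-B(x,y).$$
By (3), $h(o,o)>h(\bar o,o)$. Hence $B(o,o)>0$, and $o\ne\bar o$.

*A pseudometric.* For $x,x'\in Y$ let
$$d(x,x')=\sup_{y\in Y}|B(x,y)-B(x',y)|.$$
This is a pseudometric with $d(\bar x,\bar x')=d(x,x')$ and $\Delta:=d(o,\bar o)>0$. Consider the $C$-function
$$N(x,x')=\min_{y\in X}\big(h(x,y)+h(x',\bar y)\big)-2\kappa .$$
For $x,x'\in Y$ the minimum is attained in $Y$, by Claim 3.9. Since $B$ is odd in $y$,
$$N(x,x')=\min_{y\in Y}\big(B(x,y)-B(x',y)\big)=-d(x,x').$$

Apply $(*)$ to $N(\cdot,y)$ for $y\in Y$. It shows that $d(x,y)+d(\bar x,y)$ is independent of $x\in Y$. This expression is also symmetric in $x$ and $y$. Therefore
$$d(x,y)+d(\bar x,y)=\Delta\qquad\text{for all }x,y\in Y.\tag{4}$$

*Triangles of maximum perimeter.* For $x,y,z\in Y$, the triangle inequality and (4) give
$$d(x,y)\le d(x,\bar z)+d(\bar z,y)=2\Delta-d(x,z)-d(y,z).$$
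So every triangle in $Y$ has perimeter at most $2\Delta$. Every nonconstant triple from $\{o,\bar o\}$ attains this bound.

Let $T$ be the set of minimizers of $N(x,y)+N(y,z)+N(z,x)$ on $X^3$. By Claim 3.9, $T$ is $C$-definable, and $T\cap Y^3$ consists of the triples of perimeter $2\Delta$. Define the $C$-definable set
$$Q_0=\{(x,y,x',y'):\ (x,y,w)\in T\text{ and }(x',y',\bar w)\in T\text{ for some }w\}.$$

Every nonconstant tuple from $\{o,\bar o\}$ lies in $Q_0$. If $x\ne y$, take $w=x'$. If $x=y$, take $w=\bar x$.

No constant tuple lies in $Q_0$. Otherwise the $C$-definable set of pairs $(x,w)$ with $(x,x,w),(x,x,\bar w)\in T$ would contain a pair in $Y^2$. That pair would satisfy $d(x,w)=d(x,\bar w)=\Delta$, contradicting (4).

*Removing the constants.* Let $Q_0$ be the fiber at $e$ of a definable set $R\subseteq P\times\Omega^4$. Let $Q\supseteq Q_0$ be the projection of $R$ to $\Omega^4$, which is definable.

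The set of all $p$ such that $(p,x,x,x,x)\in R$ for some $x$ is a definable subset of $P$. It omits $e$, so it is empty by the minimality of $P$. Thus $Q$ contains no constant tuple. ∎

### 3.5 NP-Hardness

Relations of this kind are linked to hypergraph coloring in the theory of promise constraint satisfaction [BBKO21]. We use the same link.

*Proof of Theorem 3.1.* Item 1 follows from Claim 3.5 by unfolding.

For Item 2, note that $Q$ is closed and contains no constant tuple. So each point of $\Omega$ has a closed neighborhood whose fourth power misses $Q$. Finitely many such neighborhoods $K_1,\dots,K_t$ cover $\Omega$.

Take $\delta$ from Theorem 2.3 for this $t$. Since $Q$ is definable, there is a gadget $G\ge0$ with $G\le\delta/3$ on $Q$ and $G\ge1$ on $K_1^4\cup\dots\cup K_t^4$.

Given a 4-uniform hypergraph with $n$ edges, give each vertex a pair of variables, and place a copy of $G$ on each edge.

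- Suppose there is a 2-coloring with no monochromatic edge. Assign $o$ to one color class and $\bar o$ to the other. The total is at most $\delta n/3$.
- Suppose every $t$-coloring has at least $\delta n$ monochromatic edges. Given any assignment, color each vertex by an index $i$ such that its value lies in $K_i$. Each monochromatic edge contributes at least 1, so the total is at least $\delta n$.

Write $G=\alpha\min_wI_0+\beta$. Replace each copy of $G$ by a copy of $I_0$ with fresh auxiliary variables, and unfold the result as in Section 3.1. This gives an instance $J$ of the original language, with a fixed number of constraints per edge.

The least possible total above equals $\alpha\,\mathrm{OPT}(J)+\beta n$. Hence the two cases are separated by thresholds $cm<sm$ for fixed rationals $c$ and $s$. ∎

**Remark 2.** Unless P = NP, none of the following three features of Theorem 3.1 can simply be dropped.

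- *Feasible values.* Hard disequality on two elements is tractable. Yet $x\ne x$ would have a 2-fold solution of cost 0 if all values were allowed.
- *Finite support.* On the circle $\mathbb R/\mathbb Z$, fix an irrational $\theta$. Let $f(x,y)$ be 0 if $y=x+\theta$, be 1 if $y=x$, and be $\infty$ otherwise. Instances are integer programs with difference constraints, so they are tractable. Yet Lebesgue measure would give $f(x,x)$ relaxed cost 0, while its optimum is 1.
- *Compactness.* On the unit sphere of an infinite-dimensional Hilbert space, instances of $f(x,y)=1+\langle x,y\rangle$ are semidefinite programs. Yet $f(x,x)$ has optimum 2 and LP value 0.

## 4 Computational Complexity of Confidence Maximization

### 4.1 A Dichotomy for Formulas and Tables

**Theorem 4.1.** *Let $\Gamma$ be a finite set of formulas in negation normal form and rational tables. On instances of $\Gamma$, either $\mathsf{optConfVal}$ can be computed exactly in polynomial time, or there is $\rho<1$ for which computing a $\rho^m$-approximation is NP-hard.*

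*Proof Idea:* Theorem 3.1 handles languages that are not exact. For an exact language, finding the feasible values is a finite-domain problem, and we show that it is either easy or itself a source of hardness. The proof trees of [PMVB23] then supply a small set of candidate values.

A *proof tree* of a formula keeps one child of each disjunction and all children of each conjunction. The confidence of the formula is the largest product of leaf values over its proof trees. In particular, moving a variable to a point of $(0,1)$ never makes a positive formula vanish. A *table variable* is one that occurs in a table constraint.

We first trim the tables. Whenever setting a nonzero entry to zero changes the optimum of no instance, we do so. This stops after finitely many steps and does not change $\mathsf{optConfVal}$.

Let $A$ be the finite set of numbers occurring in the remaining tuples of nonzero value. Fix a rational $*\in(0,1)\setminus A$. Let $\mathsf{Pin}$ be the problem of deciding feasibility when some variables are pinned to elements of $A$.

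Replacing every value outside $A$ by $*$ preserves feasibility. So $\mathsf{Pin}$ is a constraint satisfaction problem on the finite domain $A\cup\{*\}$. Its relations are the sets on which members of $\Gamma$ are positive, together with the singletons from $A$. If $A$ is empty, it is trivial.

**Claim 4.2.** *If $A\neq\emptyset$ and $\mathsf{Pin}$ is NP-complete, then $\rho^m$-approximation is NP-hard for some $\rho<1$.*

*Proof.* We adapt the usual method of adding constants to a core. After trimming, each nonzero table entry has an instance of positive optimum all of whose optimal interpretations use that entry. Take the disjoint union of these instances, fix an optimal interpretation, and merge table variables of equal value.

The resulting instance $I_1$ has one table variable $z_a$ for each $a\in A$. Its optimum $w_1>0$ is attained with $z_a=a$. In every optimal interpretation, the values of the $z_a$ form a permutation of $A$. There are finitely many maps $A\to A$, so there is $w_2\in(0,w_1)$ such that any interpretation of confidence above $w_2$ gives a permutation.

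Add a new variable $z_*$. Let $I_2$ consist of all constraints on the $z_a$ and $z_*$ that are positive when $z_a=a$ and $z_*=*$.

Given an instance of $\mathsf{Pin}$ with $n\ge1$ constraints from $\Gamma$ and consistent pins, replace each variable pinned to $a$ by $z_a$. Conjoin it with $I_2$ and with $M$ repetitions of $I_1$.

If the pinned instance is feasible, the optimum is at least $w_1^M\nu^{\,n+|I_2|}$. Here $\nu$ is the least positive value of a member of $\Gamma$ on tuples from $A\cup\{*\}$.

Conversely, suppose an interpretation $\pi$ has confidence above $w_2^M$. Then $\tau(a)=\pi(z_a)$ is a permutation of $A$. The variable $z_*$ is not a table variable, so we may set it, and every variable with a value outside $A$, to $*$ while keeping all constraints positive.

Put $\tau(*)=*$. The constraints of $I_2$ show that $\tau$ preserves each positivity relation. So does $\tau^{-1}$, which is a power of $\tau$. Hence $\tau^{-1}\circ\pi$ solves the pinned instance.

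Taking $M$ to be a large constant multiple of $n$ separates the two cases by a factor $2^n$, using $O(n)$ constraints. ∎

*Proof of Theorem 4.1.* If the trimmed language is not exact, Theorem 3.1 gives hardness for every $\rho\in(e^{-(s-c)},1)$. By Theorem 2.5 and Claim 4.2, we may therefore assume that it is exact and that $\mathsf{Pin}$ is in P.

Given an instance $I$, test feasibility and output 0 if it fails. Otherwise compute $A_v=D_v(I)$ for each table variable, using $\mathsf{Pin}$. Every other variable has $D_v(I)\supseteq(0,1)$.

Let $n\ge2$ bound the total number of literal occurrences. Following [PMVB23], take an optimal interpretation and a best proof tree for each formula. Keep the table variables fixed. The product of these trees and the tables is a constant times
$$\prod_v x_v^{a_v}(1-x_v)^{b_v},\qquad \sum_v(a_v+b_v)\le n,$$
where $v$ ranges over the other variables.

Each factor is maximized at $a_v/(a_v+b_v)$, or at $1/2$ if both exponents vanish. So some optimal interpretation gives these variables fractions with denominator at most $n$. The optimum is a rational with denominator at most $2^p$, where $p$ is a fixed polynomial in $m$.

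For each variable that is not a table variable, let $A_v$ consist of the fractions in $(0,1)$ with denominator at most $n$, together with $\theta$ and $1-\theta$ for a small rational $\theta>0$. Replacing 0 by $\theta$ and 1 by $1-\theta$ retains at least a $(1-\theta)^n$ fraction of the confidence. By Proposition 2.2, the basic LP on the sets $A_v$ has value between
$$\mathrm{OPT}(I)\quad\text{and}\quad\mathrm{OPT}(I)-n\ln(1-\theta).$$

This LP has polynomial size, since the arities are fixed. Take $\theta$ exponentially small and round the logarithmic costs to polynomially many bits. We then obtain $e^{-\mathrm{OPT}(I)}$ with error less than $2^{-2p-1}$ in polynomial time. Only one rational with denominator at most $2^p$ is that close, and continued fractions recover it. ∎

### 4.2 Symmetry and CNF Formulas

A *symmetry* of an instance is a permutation $\sigma$ of its variables such that $\pi$ and $\pi\circ\sigma$ always have the same confidence.

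**Theorem 4.3.** *A finite set $\Gamma$ of formulas, without tables, is exact if and only if every instance with a symmetry $\sigma$ of order two has an optimal interpretation $\pi$ with $\pi=\pi\circ\sigma$. In that case $\mathsf{optConfVal}$ is in FP. Otherwise $\rho^m$-approximation is NP-hard for some $\rho<1$.*

*Proof.* Suppose $\Gamma$ is exact, and let $I$ have such a symmetry. We may assume its optimal confidence is positive. Merge each $v$ with $\sigma v$ to obtain $I'$. All values in $(0,1)$ are feasible for every variable of $I'$.

For any $\pi$ with values in $(0,1)$, the pair $\pi,\pi\circ\sigma$ gives a 2-fold solution of $I'$ of cost $I(\pi)$. Exactness and continuity give $\mathrm{OPT}(I')\le\mathrm{OPT}(I)$. So $I$ has an invariant optimum.

Suppose $\Gamma$ is not exact. By Theorem 3.1, some $I$ has $\mathrm{LP}_2(I)<\mathrm{OPT}(I)$. Form the instance $L$ from such a 2-fold solution, as in Claim 3.5. Exchanging the two copies of every variable is a symmetry of $L$. Invariant assignments cost at least $2\,\mathrm{OPT}(I)$, which exceeds $\min L$.

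The complexity statements follow from the proof of Theorem 4.1 with $A=\emptyset$. ∎

**Theorem 4.4.** *Let $\Gamma$ be a finite set of nonempty clauses, each on distinct variables. Instances may repeat variables within a constraint. Then $\mathsf{optConfVal}$ is in FP if one of the following holds:*

- *every clause has a positive literal;*
- *every clause has a negative literal;*
- *every clause has the form $x$, $\neg x$, or $x\vee\neg y$.*

*Otherwise $\rho^m$-approximation is NP-hard for some $\rho<1$.*

*Proof.* In the first two cases the optimum is 1.

In the third case, we claim that every clause satisfies
$$\mathsf{Conf}(\max(\pi,\pi'))\cdot\mathsf{Conf}(\min(\pi,\pi'))\ge\mathsf{Conf}(\pi)\cdot\mathsf{Conf}(\pi'),$$
with maximum and minimum taken coordinatewise. This is an equality for unit clauses, and whenever $\pi$ and $\pi'$ are comparable on the variables of the clause.

In the remaining case, after exchanging $\pi$ and $\pi'$ if necessary, the two literals have values $a\ge a'$ and $b\ge b'$. We need
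$$\max(a,b')\max(a',b)\ge\max(a,b)\max(a',b').$$
By symmetry assume $a\ge b$. The left side is then $a\max(a',b)$, which is at least $a\max(a',b')$.

Multiply over all clauses, with $\pi$ optimal and $\pi'=\pi\circ\sigma$. It follows that $\max(\pi,\pi')$ is an invariant optimum, so Theorem 4.3 applies.

If none of the three cases holds, repeating variables gives both unit clauses. Some clause has two literals of the same sign, which by duality we take to be negative. Identifying variables in it gives $\neg x\vee\neg y$ or $\neg x\vee\neg y\vee z$. Accordingly, consider
$$x\wedge y\wedge(\neg x\vee\neg y)\qquad\text{or}\qquad x\wedge y\wedge(\neg x\vee\neg y\vee z)\wedge\neg z\wedge\neg z .$$
Each has confidence $1/4$ at $x=1$, $y=\frac12$, $z=0$. Each has confidence at most $4/27$ when $x=y$. Theorem 4.3 gives hardness. ∎

## 5 Approximating $\mathsf{optConf}$

The algorithm of Theorem 4.1 returns the optimal value but not an interpretation. For formulas, a nearly optimal interpretation can be found by the variable folding method of Raghavendra and Steurer [RS09].

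**Theorem 5.1.** *Let $\Gamma$ be an exact finite set of formulas. For every fixed $\varepsilon\in(0,1)$, there is a polynomial-time $(1-\varepsilon)^m$-approximation algorithm for $\mathsf{optConf}$ on instances of $\Gamma$.*

*Proof.* We may assume no formula in the instance is identically zero. Let $r$ bound both the arity and the number of literal occurrences of each formula. Let $1/\theta$ be a large integer, and let $A$ be the set of multiples of $\theta/2$ in $(0,1)$.

Every $x\in[0,1]$ has some $a\in A$ with $a\ge(1-\theta)x$ and $1-a\ge(1-\theta)(1-x)$. So restricting values to $A$ raises the optimal cost by at most $\zeta m$, where $\zeta=-r\ln(1-\theta)$. On $A$, all costs are bounded by a constant $M$.

Solve the basic LP on $A$ to additive error $\zeta m$. Round the distribution of each variable to one whose probabilities are multiples of $1/q$. The constraint distributions can be repaired by changing each coordinate with probability at most $|A|/q$. This costs at most $rM|A|/q$ per constraint, which is at most $\zeta$ for a large constant $q$.

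Merge variables with equal rounded distributions. The resulting instance $I'$ has a bounded number of variables, and
$$\mathrm{OPT}(I')=\mathrm{LP}(I')\le\mathrm{OPT}(I)+3\zeta m .$$
Exhaustive search over values in $A$ finds an interpretation of cost at most $\mathrm{OPT}(I)+4\zeta m$. Choose $\theta$ so that $e^{-4\zeta}\ge1-\varepsilon$. ∎

By Theorem 4.3, no other finite set of formulas admits such a scheme unless P = NP.

## 6 Complexity of Piecewise Linear Minimization

We give an application in which the hard constraints themselves are infinite relations, such as $x\le2y$.

Call $f:[0,1]^r\to[0,\infty]$ *piecewise linear homogeneous* if it has the following form. Finitely many hyperplanes $x_i=c$ and $x_i=hx_j$, with rational $c$ and positive rational $h$, cut the cube into relatively open cells. On each cell, $f$ is either $\infty$ or a rational affine function. This includes the restrictions to the cube of the cost functions of [BMV22], shifted to be nonnegative. We use their sampling idea.

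**Theorem 6.1.** *Let $\Gamma$ be a finite set of lower semicontinuous piecewise linear homogeneous functions on $[0,1]$. Allow instances to pin variables to rationals given in the input. Then computing $\mathrm{OPT}$ is NP-hard, or is polynomial-time Turing equivalent to deciding feasibility.*

*Proof.* For each rational $c\in[0,1]$, add to $\Gamma$ the function that is 0 at $c$ and $\infty$ elsewhere. If this language is not exact, Theorem 3.1 gives hardness. Assume it is exact.

Take a feasible instance with $n$ variables. Let $H$ be the fixed finite set of slopes $h$. Let $K$ consist of $0$, $1$, the pinned values, and the constants $c$ from the original $\Gamma$. Consider the arrangement of all hyperplanes $x_i=hx_j$ and $x_i=c$ with $h\in H$ and $c\in K$.

On a cell containing an optimum, the cost is affine. That affine function is minimized over the closure of the cell at a vertex. By lower semicontinuity, the true cost at that vertex is no larger. So some vertex is optimal.

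At a vertex, join $i$ and $j$ when $x_i=hx_j$ for some $h\in H$. Every connected component contains a coordinate with value in $K$. Otherwise its coordinates would be nonzero and could be scaled slightly while preserving every tight equation. Hence each coordinate lies in
$$\Big\{c\prod_{h\in H}h^{e_h}:\ c\in K,\ e_h\in\mathbb Z,\ |e_h|\le n\Big\}.$$

This set has polynomially many elements, each of polynomial bit length. Feasibility queries determine which of them lie in each $D_v(I)$. By Proposition 2.2, the basic LP on these values equals $\mathrm{OPT}(I)$. Conversely, $\mathrm{OPT}(I)$ determines feasibility. ∎

## 7 Conclusion

For lower semicontinuous costs on a compact domain, once the feasible values are known, the basic LP is exact unless the problem is NP-hard to approximate. For the Viterbi semiring this classifies $\mathsf{optConfVal}$ over every finite set of formulas and rational tables.

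Two questions remain open here. We have not shown that exactness is decidable from a given set of formulas. We also do not know whether, in every exact case, an optimal interpretation can be found in polynomial time.
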